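# Identification under a partially nested trial design: a proof from one conditional expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Robertson et al. on partially nested trials, in which covariates of non-randomized individuals are recorded in only one part of a study. Their result expresses the counterfactual mean in that part in three ways: by a g-formula, by weighting in the underlying population, and by weighting in the sampled population. It is accompanied by a doubly robust estimator. We obtain all of these from a single conditional expectation, which factors into the error of a weight times the error of an outcome regression. The calculation is the same in both populations, so no formula has to be converted into another or carried from one population to the other. The identifiability conditions are unchanged, and no densities or bounds on the weights are needed.

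## INTRODUCTION

We revisit identification in trials that are embedded in a cohort of eligible individuals during only some periods or at only some centers. This partially nested design lies between the fully nested and non-nested designs [1–3]. Robertson et al. [4] introduced it for the Necrotizing Enterocolitis Surgery Trial [5], in which randomization continued after the accompanying observational cohort had closed.

The argument described in [4] has five stages. It establishes a g-formula and then rewrites it as a weighted mean whose weights involve probabilities that the data do not identify. It next shows that a ratio of those probabilities is unaffected by sampling, and uses this to move the weighted mean to the sampled population. Finally, it proves double robustness.

Here, we compute one conditional expectation, equation (6) below. The g-formula, both weighting formulas, and double robustness follow by substitution. The invariance of the ratio becomes a separate one-line fact on which nothing else depends. Our comparison is with the route described in the main text of the arXiv version of [4]; we have not consulted its Appendix.

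The ingredients are familiar. Augmented weighting comes from the literature on missing data [6,7]. The product form of its error is the mixed bias property of Rotnitzky, Smucler, and Robins [8], who also relate the regression, weighting, and augmented representations of a parameter [8,9]. For non-nested designs, Dahabreh et al. showed that an unknown sampling constant cancels from the weighting formula [3], and noted that identification formulas can be read under the law induced by sampling [10]. Our contribution is the arrangement: we put the counterfactual outcome inside the product identity and prove that identity for both populations at once. No result from these papers is assumed.

## STUDY DESIGN, DATA, ESTIMANDS

**Study design and data:** We keep the notation of [4]. Each eligible individual has baseline covariates $X$ and a trial participation indicator $S$. Treatment $A$ and outcome $Y$ are used only when $S=1$. The nested part of the study has $P=0$, with $\Pr[P=0]>0$, and the rest has $P=1$. Fix a treatment $a$. We call $\{P=0\}$ the *target*, $\{S=1\}$ the *trial*, and $\{S=1,A=a\}$ the *arm*, and write

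$$T=I(P=0),\qquad R=I(S=1,A=a).$$

**Sampling properties:** An individual is sampled, written $D=1$, exactly when $P=0$ or $S=1$. Throughout, $Q$ denotes *either* the underlying law $\Pr$ *or* the sampled law $\Pr[\,\cdot\mid D=1]$. The target, the trial, and the arm are all contained in $\{D=1\}$. Hence, if $B$ is any of these three groups,

$$Q[\,\cdot\mid B]=\Pr[\,\cdot\mid B].\tag{1}$$

**Estimands:** Write $Y^a$ for the counterfactual outcome under treatment $a$, and suppose it has a finite mean in the target and in the trial. The estimand is $\mathrm E[Y^a\mid P=0]$. Treatment effects are contrasts of this quantity over $a$.

## IDENTIFICATION ANALYSIS

**Identifiability conditions:** These are the five conditions of [4]. Statements about covariate values in a group are required for almost every value in that group.

*A1. Consistency:* $Y=Y^a$ whenever $A=a$.

*A2. Exchangeability over treatment:* $\mathrm E[Y^a\mid X,S=1,A=a]=\mathrm E[Y^a\mid X,S=1]$ for covariate values in the trial.

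*A3. Positivity of treatment:* $\Pr[A=a\mid X,S=1]>0$ for covariate values in the trial.

*A4. Exchangeability of trial and target:* $\mathrm E[Y^a\mid X,S=1]=\mathrm E[Y^a\mid X,P=0]$ for covariate values in the target.

*A5. Positivity of participation:* $\Pr[S=1\mid X]>0$ for covariate values in the target.

**Identification:** Put $g(X)=\mathrm E[Y\mid X,S=1,A=a]$ and $e(X)=\Pr[A=a\mid X,S=1]$. The main result of [4] is that, under A1 through A5,

$$\mathrm E[Y^a\mid P=0]=\psi(a):=\mathrm E[g(X)\mid P=0],\tag{2}$$

$$\psi(a)=\frac{1}{\Pr[P=0]}\,\mathrm E\left[\frac{RY\Pr[P=0\mid X]}{\Pr[S=1\mid X]\,e(X)}\right],\tag{3}$$

$$\psi(a)=\frac{1}{\Pr[P=0\mid D=1]}\,\mathrm E\left[\frac{RY\Pr[P=0\mid X,D=1]}{\Pr[S=1\mid X,D=1]\,e(X)}\,\middle|\,D=1\right].\tag{4}$$

As usual, (3) and (4) presuppose that the weighted outcome in them is integrable. Moreover, wherever $\Pr[S=1\mid X]>0$,

$$\frac{\Pr[P=0\mid X,D=1]}{\Pr[S=1\mid X,D=1]}=\frac{\Pr[P=0\mid X]}{\Pr[S=1\mid X]}.\tag{5}$$

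By (1), the functional in (2) depends only on the sampled law, as does the one in (4). Either formula therefore identifies the estimand.

**One identity behind these results:** Let $q(X)=Q[P=0\mid X]$ and $p(X)=Q[S=1\mid X]$. For any candidate regression $h(X)$ and candidate weight $v(X)$, define

$$\phi(h,v)=Th+Rv\,(Y-h),$$

where we suppress the argument $X$. In Appendix A we show that, for either choice of $Q$ and any integrable $\phi(h,v)$,

$$\boxed{\;\mathrm E_Q[\phi(h,v)-TY^a\mid X]=(pev-q)(g-h).\;}\tag{6}$$

The right side is zero when $h=g$, and it is zero when $v$ equals $w:=q/(pe)$. The first choice gives (2). The second gives (3) under one law and (4) under the other.

**Another target population:** Robertson et al. also consider the mean $\mathrm E[Y^a]$ over both parts of the study, which we take to be finite. They use two further conditions.

*A4†. Exchangeability of trial and whole population:* $\mathrm E[Y^a\mid X,S=1]=\mathrm E[Y^a\mid X]$ for covariate values in the target.

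*A6. Stable covariates:* $X$ has the same distribution given $P=0$ as given $P=1$.

Under A1 through A3, A4†, A5, and A6, we have $\mathrm E[Y^a]=\psi(a)$; see Appendix A.

We assume A4† directly. Contrary to a remark in the main text of the arXiv version of [4], it does not follow just from A4 and equality of the non-participants' conditional means in the two parts. For example, let $X$ be constant, give the four values of $(P,S)$ equal probability, and set $Y^a=I(P=0,S=1)$. Both premises hold, but $\mathrm E[Y^a\mid S=1]=1/2$ and $\mathrm E[Y^a]=1/4$.

## ESTIMATION AND INFERENCE

**Three estimators in one form:** In this section $Q$ is the sampled law, and the data are $n$ independent draws from it. Two independent samples from the two parts can be used instead, if the proportion with $P=0$ tends to $Q[P=0]$. For fitted functions $\widehat h$ and $\widehat v$, let

$$\widehat\psi(\widehat h,\widehat v)=\sum_{i=1}^n\phi_i(\widehat h,\widehat v)\Big/\sum_{i=1}^nT_i.$$

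With $\widehat w=\widehat q/(\widehat p\,\widehat e)$, the standardization, weighting, and augmented weighting estimators of [4] are $\widehat\psi(\widehat g,0)$, $\widehat\psi(0,\widehat w)$, and $\widehat\psi(\widehat g,\widehat w)$.

**Consistency and double robustness:** Suppose the fits have limits $h$ and $v$, possibly incorrect, in either of the standard senses stated in Appendix B. Then, in probability,

$$\widehat\psi(\widehat h,\widehat v)\longrightarrow\psi(a)+\frac{\mathrm E_Q[(pev-q)(g-h)]}{Q[P=0]}.\tag{7}$$

Thus standardization is consistent when the outcome model is correct, and weighting is consistent when the models for $q$, $p$, and $e$ are correct. The augmented estimator is consistent in either case. In fact, only the combination $q/(pe)$ has to be correct, not its three components.

**Inference:** The estimators are those of [4], so its recommendations on standard errors and its simulation findings apply unchanged. We do not revisit them.

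## DISCUSSION

The apparent obstacle in a partially nested design is that the natural weights involve individuals who were never sampled. Our proof does not meet this obstacle. It uses only the distributions within the trial and within the target, and sampling changes neither. Sampling does change $q$ and $p$, but (6) holds with whichever values they take.

The proof of (6) also makes no use of how the target and the trial overlap. With the target taken to be everyone, it covers the fully nested design. With the target taken to be $\{S=0\}$, it covers the non-nested design, where simple random sampling within each group again gives (1).

## APPENDIX A: IDENTIFICATION

**Preliminaries:** We use the elementary rule

$$\mathrm E_Q[I(B)Z\mid X]=Q[B\mid X]\,\mathrm E_Q[Z\mid X,B].\tag{8}$$

When $B$ is the target, the trial, or the arm, (1) lets us drop $Q$ from the last factor. In particular, $\mathrm E_Q[R\mid X]=pe$.

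A covariate set with probability zero in the arm has probability zero in the trial, by A3, and hence in the target, by A5. So $g$ is well defined in the target. Applying the same observation to the set $\{pe=0\}$ shows that $q=0$ there, almost surely. We set $w=0$ on that set, so that $pew=q$ almost surely.

**Proof of (6):** For covariate values in the target, A1, A2, and A4 give in turn

$$g=\mathrm E[Y^a\mid X,S=1,A=a]=\mathrm E[Y^a\mid X,S=1]=\mathrm E[Y^a\mid X,P=0].\tag{9}$$

By (8), the conditional means of $T$, $TY^a$, $R$, and $RY$ given $X$ are therefore $q$, $qg$, $pe$, and $peg$. Hence

$$\mathrm E_Q[Th+Rv(Y-h)-TY^a\mid X]=qh+pev(g-h)-qg=(pev-q)(g-h).$$

Linearity is justified on each set $\{|h(X)|+|v(X)|\le k\}$, where every term is integrable, and these sets exhaust the space. ∎

**Proof of (2), (3), and (4):** Take expectations in (6) and divide by $Q[P=0]$. By (1),

$$\frac{\mathrm E_Q[\phi(h,v)]}{Q[P=0]}=\mathrm E[Y^a\mid P=0]+\frac{\mathrm E_Q[(pev-q)(g-h)]}{Q[P=0]}.\tag{10}$$

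The last term vanishes for $(h,v)=(g,0)$ and for $(h,v)=(0,w)$. The first pair has $\phi=Tg$, which is integrable by (9), and gives (2). The second has $\phi=RwY$. It gives (3) when $Q$ is the underlying law and (4) when $Q$ is the sampled law. ∎

**Proof of (5):** For $C=\{P=0\}$ or $C=\{S=1\}$, the inclusion $C\subseteq\{D=1\}$ gives $\Pr[C\mid X]=\Pr[D=1\mid X]\Pr[C\mid X,D=1]$. Divide one equality by the other. ∎

**Proof for the other target population:** Use A4† in the last step of (9) to get $g=\mathrm E[Y^a\mid X]$ for covariate values in the target. By A6, $X$ has the same distribution in the target as in the whole population. Hence $\mathrm E[Y^a]=\mathrm E[g(X)]=\mathrm E[g(X)\mid P=0]=\psi(a)$. ∎

## APPENDIX B: CONSISTENCY

Write $\mathbb P_n$ for the sample average. We show that under either form of convergence below, $\phi(h,v)$ is integrable and

$$\mathbb P_n\big|\phi(\widehat h,\widehat v)-\phi(h,v)\big|\longrightarrow0\quad\text{in probability}.\tag{11}$$

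The law of large numbers then gives $\widehat\psi(\widehat h,\widehat v)\to\mathrm E_Q[\phi(h,v)]/Q[P=0]$. By (10) and (2), this is (7).

**Parametric fits:** Suppose $(\widehat h,\widehat v)=(h_{\widehat\theta},v_{\widehat\theta})$, where the finite-dimensional estimate $\widehat\theta$ converges in probability to $\theta^*$, and $(h,v)=(h_{\theta^*},v_{\theta^*})$. Suppose also that, near $\theta^*$, $\phi_\theta=\phi(h_\theta,v_\theta)$ is continuous in $\theta$ and dominated by an integrable variable.

The argument is standard [11]. Put $M_\delta=\sup_{\|\theta-\theta^*\|\le\delta}|\phi_\theta-\phi_{\theta^*}|$ for small $\delta>0$. With probability tending to one, the left side of (11) is at most $\mathbb P_nM_\delta$, which converges to $\mathrm E_Q[M_\delta]$. By dominated convergence, $\mathrm E_Q[M_\delta]\to0$ as $\delta\to0$. ∎

**General fits:** Put $\Delta_h=\widehat h-h$ and $\Delta_v=\widehat v-v$. Suppose that $\mathbb P_n[(T+R)\Delta_h^2+R\Delta_v^2]\to0$ in probability, and that $Th$, $Rv$, and $R(Y-h)$ have finite second moments. Then $\phi(h,v)$ is integrable, and

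$$\phi(\widehat h,\widehat v)-\phi(h,v)=T\Delta_h+R\Delta_v(Y-h)-Rv\Delta_h-R\Delta_v\Delta_h.$$

By the Cauchy–Schwarz inequality and the law of large numbers, the sample average of the absolute value of each term tends to zero in probability. ∎
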